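# On the Global Complexity of the Levenberg-Marquardt Method in Fixed Dimension, with and without Nonsingularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Yuan proved that the Levenberg-Marquardt method with $\mu_k=\|F(x_k)\|^\delta$, $\delta\in[1,2]$, converges quadratically under a local error bound. They recommended $\delta=1$, partly for its behaviour far from the solution set. We study this far phase in fixed dimension, for maps $F:R^n\to R^m$ whose Jacobian $J$ is $L$-Lipschitz and satisfies $JJ^T\succeq\sigma^2I$ everywhere. With $\mu_k=L\|F(x_k)\|$, the phase takes $O(1+\kappa)$ evaluations of $F$ and $J$, where $\kappa=L\|F(x_0)\|/\sigma^2$. For $n\ge m+7$ we prove that every algorithm, even a randomized one, needs $\Omega(\kappa)$ evaluations in the worst case merely to halve the residual. So the dependence on $\kappa$ is optimal already for one equation in eight unknowns. For $m=n$ it is not optimal in any fixed dimension: we give a randomized method whose expected cost is at most $C_n(1+\kappa)^{1-\gamma_n}$, with $\gamma_n>0$. The lower bound also shows that gradient descent has the optimal order for finding stationary points of functions on $R^8$ that are bounded below and have a Lipschitz gradient.

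*AMS Subject Classifications:* 65H10, 65K05, 68Q25, 90C30.

*Keywords:* Nonlinear equations, Levenberg-Marquardt method, evaluation complexity, lower bounds.

## 1. Introduction

This paper is about the cost of solving

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^m$, $m\le n$, has a Lipschitz continuous Jacobian $J(x)$. We write $X^*$ for the solution set, $\|\cdot\|$ for the 2-norm, and $B(x,r)$ for the closed ball with centre $x$ and radius $r$.

The Levenberg-Marquardt method [6], [7] sets $x_{k+1}=x_k+d_k$, where

$$d_k=-(J_k^TJ_k+\mu_kI)^{-1}J_k^TF_k, \tag{1.2}$$

$F_k=F(x_k)$ and $J_k=J(x_k)$. Yamashita and Fukushima [13] found that its quadratic convergence does not require $J^TJ$ to be nonsingular: if $\mu_k=\|F_k\|^2$, a local error bound is enough. Fan and Yuan [3] proved this for $\mu_k=\|F_k\|^\delta$ with any $\delta\in[1,2]$. One of their reasons for lowering the exponent was that a large $\mu_k$ slows the method down far from $X^*$, and their experiments favoured $\delta=1$. This raises two questions. Can any method be faster far from $X^*$? And is nonsingularity as unimportant there as it is near $X^*$?

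We study these questions under a standard condition for global convergence: $J$ is $L$-Lipschitz and $JJ^T\succeq\sigma^2I$ on $R^n$. If $m=n$, the Jacobian is then nonsingular. If $m<n$, then $J^TJ$ is singular and no solution is isolated. The relevant parameter is

$$\kappa=L\|F(x_0)\|/\sigma^2. \tag{1.3}$$

Nesterov's modified Gauss-Newton method [9] and the damped Newton method of Polyak and Tremba [11] reach their quadratic phase after $O(1+\kappa)$ steps. So does (1.2) with $\mu_k=L\|F_k\|$.

Yudin and Gasnikov [14] give lower bounds for methods of Gauss-Newton type. Like the bounds of Carmon, Duchi, Hinder and Sidford [2] for stationary points, these use chains in which each evaluation uncovers one more coordinate. The dimension therefore grows with the number of evaluations. Such examples say nothing about a fixed number of unknowns and an increasingly poor starting point, which is the situation tested in [3]. For stationary points, low dimension is known to help on a cube (Vavasis [12], Bubeck and Mikulincer [1]) and in the whole plane (Hollender and Zampetakis [5]).

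We prove that in fixed dimension nonsingularity changes the answer. For $n\ge m+7$, every algorithm needs $\Omega(\kappa)$ evaluations in the worst case. For $m=n$, an expected number

$$C_n(1+\kappa)^{1-\gamma_n},\qquad \gamma_n=(4n+2)^{-n},$$

suffices to reach the residual $\sigma^2/L$. No upper bound on $\|J\|$ and no monotonicity are needed. Cost is measured as follows.

**Definition 1.1:** *An algorithm chooses points $x_0,x_1,\dots$ in $R^n$. Each point is a measurable function of a random seed and of the values of $F$ and $J$ at the earlier points, and counts as one evaluation. The algorithm may know $\sigma$ and $L$.*

Section 2 proves the lower bound and its consequence for stationary points. Section 3 gives the faster method for nonsingular systems.

## 2. Optimality of the Levenberg-Marquardt Method without Nonsingularity

**Assumption 2.1:** *There are constants $L,\sigma>0$ such that*

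$$\|J(x)-J(y)\|\le L\|x-y\|,\qquad J(x)J(x)^T\succeq\sigma^2I,\qquad \forall x,y\in R^n.$$

This implies the error bound $\|F(x)\|\ge\sigma\,\mathrm{dist}(x,X^*)$ on all of $R^n$ [11, Theorem 1]. Replacing $F(x)$ by $(L/\sigma^2)F(\sigma x/L)$ makes $\sigma=L=1$ and $\|F(x_0)\|=\kappa$.

We first record the upper bound. Its proof is the known majorization argument (see [8], [9]).

**Lemma 2.1:** *Under Assumption 2.1, the method (1.2) with $\mu_k=L\|F_k\|$ satisfies $\|F_k\|\le2^{-2^i}\sigma^2/L$ for all integers $i\ge0$ and $k\ge\lceil8\kappa\rceil+i$.*

*Proof:* Let $\sigma=L=1$ and $r_k=\|F_k\|>0$. From (1.2),

$$\|F_k+J_kd_k\|^2+r_k\|d_k\|^2=r_kF_k^T(J_kJ_k^T+r_kI)^{-1}F_k\le\frac{r_k^3}{1+r_k}.$$

Using $a\le r_k/2+a^2/(2r_k)$ with $a=\|F_k+J_kd_k\|$, we get

$$r_{k+1}\le\|F_k+J_kd_k\|+\tfrac12\|d_k\|^2\le r_k-\frac{r_k}{2(1+r_k)}.$$

So $r_k$ is decreasing, and it falls by at least $1/8$ whenever $r_k\ge1/3$. Also $\|F_k+J_kd_k\|\le r_k^2$ and $\|d_k\|\le r_k$, which give $\frac32r_{k+1}\le(\frac32r_k)^2$. The claim follows. □

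We now construct a difficult function of $(t,z)\in R\times R^7$, and call $t$ the time. The function equals $t$ along a thin random ridge. Hiding a path in this way is classical [4], [12]. However, a ridge of height $\kappa$ with bounded second derivatives has width at least of order $\sqrt\kappa$, so it can be followed with long steps.

To prevent this, we repeatedly open the ridge into a wide plateau, which it leaves at a random place. The way to that place is a thinner ridge on the plateau, and this ridge is treated in the same manner. The plateaus slope backwards in time, so no stationary points appear.

Put

$$a_k=b^{(11/9)^k},\qquad R_k=a_k^{4/5},\qquad \omega_k=a_{k+1}^{1/2}\qquad(k\ge0),$$

where $b$ is an absolute constant so large that $\sum_{k\ge0}a_k^{-1/55}\le8^{-8}$. Comparing exponents gives, for $k\ge1$,

$$\max\Big\{\frac{R_{k-1}}{R_k},\frac{\omega_{k-1}}{R_{k-1}},\frac{\omega_k}{R_k}\Big\}\le a_k^{-8/55}\le\frac18,\qquad \frac{R_k}{a_{k-1}}=a_{k-1}^{-1/45}. \tag{2.1}$$

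Let $N_0=1$, $\ell_0=b$, and

$$M_k=\lfloor a_k/a_{k-1}\rfloor,\qquad N_k=M_kN_{k-1},\qquad \ell_k=M_k(\ell_{k-1}+R_k)+4R_k.$$

Since $\sum_k a_{k-1}/a_k\le1/2$, we have $a_k/(2b)\le N_k\le a_k/b$. Hence

$$\frac{\ell_k}{N_k}-\frac{\ell_{k-1}}{N_{k-1}}\le\frac{5R_k}{N_{k-1}}\le10\,b\,a_{k-1}^{-1/45}.$$

Summation gives

$$\ell_k\le2bN_k\le2a_k. \tag{2.2}$$

Let $\chi(r)$ equal $1$ for $r\le1$, $\cos^2(\pi(r-1)/2)$ for $1\le r\le2$, and $0$ for $r\ge2$. Then $\chi'$ is Lipschitz and $|\chi'|=\pi\sqrt{\chi(1-\chi)}$. Write $\chi_{c,\rho}(z)=\chi(\|z-c\|/\rho)$.

A quantity *passes* from $p$ to $q$ in time $D$ if it equals $p+(3s^2-2s^3)(q-p)$ at time $sD$ after the start, $0\le s\le1$. Its first derivative vanishes at both ends and is bounded by $3\|q-p\|/(2D)$. Its second derivative is bounded by $6\|q-p\|/D^2$.

A *floor of level $k$* is a function $S(t)$ on a time interval with

$$S'=-1,\qquad a_{k+1}\le t-S(t)\le5a_{k+1}.$$

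The *ridge* with centre $c$ on this floor is the function $S+(t-S)\chi_{c,\omega_k}$. A *move* is a ridge whose centre passes from one point to another.

A *block of level $k$* with centre $c$, on a floor $S$ of level $k$, is a random function $g$ defined for $t_0\le t\le t_0+\ell_k$. It starts as the ridge with centre $c$ and ends as the ridge with centre $e$. The point $e$, called the *exit*, is uniformly distributed in $B(c,R_k/2)$.

A block of level 0 is a move from $c$ to $e$ in time $b$. For $k\ge1$, put

$$P(t)=t_0-a_k-(t-t_0).$$

By (2.2), $P$ is a floor of level $k-1$. The difference $P-S$ is a constant in $(0,5a_{k+1}]$. Choose $c_1,\dots,c_{M_k},e$ independently and uniformly in $B(c,R_k/2)$. The block has four consecutive phases.

(i) *Opening.* While $\rho_1$ passes from $\omega_k$ to $R_k$ and $\rho_2$ passes from $\omega_k$ to $\omega_{k-1}$, both in time $R_k$,

$$g=S+(P-S)\chi_{c,\rho_1}+(t-P)\chi_{c,\rho_2}.$$

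(ii) *Chain.* Here

$$g=S+(P-S)\chi_{c,R_k}+(\tilde g-P), \tag{2.3}$$

where $\tilde g$ starts as the ridge with centre $c$ on the floor $P$. For $i=1,\dots,M_k$, it moves to $c_i$ in time $R_k$, and then runs through a block of level $k-1$ with centre $c_i$ and fresh randomness. These blocks are the *children*. Finally it moves to $e$ in time $R_k$.

(iii) *Widening.* While $\rho_2$ passes from $\omega_{k-1}$ to $\omega_k$ in time $R_k$,

$$g=S+(P-S)\chi_{c,R_k}+(t-P)\chi_{e,\rho_2}.$$

(iv) *Closing.* We keep the last formula with $\rho_2=\omega_k$, but redefine $P$ so that $P-S$ passes to $0$ in time $R_k$.

By induction and (2.1), a block of level $k$ equals $S$ for $\|z-c\|\ge2R_k$. During the chain phase,

$$g=\tilde g\ \text{ if }\|z-c\|\le R_k,\qquad g=S+(P-S)\chi_{c,R_k}\ \text{ if }\|z-c\|\ge\tfrac34R_k. \tag{2.4}$$

All floors and all starting times of phases are deterministic.

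To obtain a function on $R^8$, fix integers $K\ge1$ and $1\le M\le M_K$, and put

$$N=MN_{K-1},\qquad T=M(\ell_{K-1}+R_K),\qquad S(t)=-a_K-t.$$

By (2.2), $T\le N\ell_K/N_K\le2bN\le2a_K$. So $S$ is a floor of level $K-1$ on $[0,T]$. Define $g$ in three parts.

- On $[0,T]$, let $g$ be the function $\tilde g$ of phase (ii) for $k=K$ and $c=0$, built on this floor, with $M$ children and without the final move. Let $e$ be the exit of the last child.
- For $t\ge T$, let $g=S+(t-S)\chi_{c(t),\rho(t)}$, where
$$\rho(t)^2=\sqrt{a_K^2+(t-T)^2},\qquad c(t)=e+(\rho(t)^2-a_K)\zeta,$$
and $\zeta$ is an independent uniform point of $B(0,1)$. We call this part the *last move*. On it, $\rho^2\le t-S\le7\rho^2$.
- For $t\le0$, let $g=t-\big(a_K-1+(1+t)_+^2\big)(1-\chi_{0,\omega_{K-1}})$.

Finally, set

$$f=g-\tfrac1{28}\big(\sqrt{1+\|z\|^2}-1\big),\qquad Z=\{(t,z):t\ge T,\ \|z-c(t)\|<2\rho(t)\}.$$

**Lemma 2.2:** *There is an absolute constant $L_0$ such that, for all $K$, $M$ and all random choices,*

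(a) *$f(0)=0$, and $f\le T$ outside $Z$;*

(b) *$\nabla f$ is $L_0$-Lipschitz on $R^8$;*

(c) *$\|\nabla f\|\ge1/40$ on $R^8$.*

*Proof:* Consecutive phases have the same values and first derivatives at their common time, so $g$ is $C^1$. Apply (2.4) repeatedly. For $t\ge0$, this shows that within a phase $g$ is locally of the form

$$g=S+(P-S)\chi_1+(t-P)\chi_2,\qquad S\le P\le t,\quad 0\le\chi_2\le\chi_1\le1. \tag{2.5}$$

For a move we take $P=S$ and $\chi_1=1$. For the outer part of a chain we take $\chi_2=0$. In the other cases $\chi_1,\chi_2$ are the two cutoff functions of phase (i), (iii) or (iv).

(a) By (2.5), $g$ is a convex combination of $S$, $P$ and $t$, so $f\le g\le t$. This also holds for $t\le0$. Outside $Z$ and for $t\ge T$ we have $g=S<0$. The equality $f(0)=0$ is immediate.

(b) Consider a term $H(t)\chi_{c(t),\rho(t)}$ in (2.5) or in the formula for $t\le0$. In every case $\|c'\|\le2$ and $|\rho'|\le2$. By the chain rule, its second derivatives are almost everywhere bounded by an absolute constant times

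$$|H''|+\frac{|H'|}{\rho}+\frac H{\rho^2}+\frac{H(\|c''\|+|\rho''|)}{\rho}. \tag{2.6}$$

For each term there is a number $w\le\rho$ such that, with an absolute constant $C$,

$$0\le H\le7w^2,\qquad |H'|\le Cw,\qquad |H''|\le C,\qquad \|c''\|+|\rho''|\le C/w.$$

For moves, including the last one, and for $t\le0$, take $w=\rho$. For the term $(t-P)\chi_2$ in phases (i) and (iii) of level $k$, take $w=\omega_{k-1}$. For the remaining terms of level $k$, take $w=\omega_k$. The inequalities follow from the bounds on floors, since each passage takes time at least $w$. For the last move they follow from $|(\rho^2)'|\le1$ and $|(\rho^2)''|\le\rho^{-2}$.

Thus (2.6) is bounded by an absolute constant. At most two terms occur in (2.5), and $f-g$ has bounded second derivatives. This proves (b).

(c) Let $t\ge0$. In (2.5) we have $-A\le P'\le-1$, where $A=1$ outside the closing phases. In a closing phase of level $k$ we may take $A=9a_{k+1}/R_k=9a_k^{19/45}$. Whenever $\chi_2$ is present, its radius $\rho_2$ satisfies

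$$t-P\ge\rho_2\sqrt A. \tag{2.7}$$

In a closing phase this holds because $\omega_k\sqrt A=3a_k^{37/45}\le a_k$. In phases (i) and (iii) we have $t-P\ge a_k\ge\omega_k$, and in a move $t-P\ge\rho_2^2$.

The vectors $\nabla_z\chi_1$ and $\nabla_z\chi_2$ point in the same direction, or one of them is zero. Hence

$$\|\nabla_zg\|=(P-S)\|\nabla_z\chi_1\|+(t-P)\|\nabla_z\chi_2\|.$$

The bounds on $c'$ and $\rho'$ give $|\partial_t\chi_i|\le6\|\nabla_z\chi_i\|$. Therefore

$$|\partial_tg-D|\le6\|\nabla_zg\|,\qquad\text{where}\quad D=-(1-\chi_1)+P'(\chi_1-\chi_2)+\chi_2.$$

If $|D|\ge1/2$, then $\|\nabla g\|\ge1/14$. Suppose that $|D|<1/2$. Since

$$\chi_2-A(1-\chi_2)\le D\le2\chi_2-1,$$

we have $\chi_2>1/4$ and $1-\chi_2>1/(4A)$. Then (2.7) gives

$$\|\nabla_zg\|\ge\frac{t-P}{\rho_2}\,\pi\sqrt{\chi_2(1-\chi_2)}\ge\frac\pi4.$$

In both cases $\|\nabla f\|\ge1/14-1/28=1/28$.

Now let $t\le0$. If $\|z\|\le\omega_{K-1}$, then $\partial_tf=1$. Otherwise $\|z\|\ge1$, and the derivative of $f$ in the direction $(0,z/\|z\|)$ is at most $-1/(28\sqrt2)<-1/40$. □

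**Lemma 2.3:** *Let an algorithm evaluate $f$ and $\nabla f$ at no more than $N/4$ points. With probability at least $1/2$, none of them lies in $Z$.*

*Proof:* Fix the seed of the algorithm. The function is determined by the following independent random vectors: the offset of each block's centre from its parent's centre, the offset of each exit from its block's centre, and $\zeta$. Here we regard the whole construction for $t\ge0$ as a parent block of level $K$ with centre $0$. Each random vector is first used by one particular move.

Call the $N$ blocks of level 0 *leaves*. Let $t_1<\dots<t_N$ be their starting times, and put $t_0=0$ and $t_{N+1}=\infty$. We keep a counter $j$, initially $0$. A random vector is *exposed* if its move starts strictly before $t_j$. The exposed vectors determine $f$ for $t<t_j$. They also determine the centres of all blocks that contain leaf $j$. All time intervals are taken closed on the left and open on the right.

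When the algorithm asks for $(t,z)$, we first increase $j$ by one, unless $j=N+1$. If $t<t_j$, the exposed vectors determine the answer. Otherwise, let $v$ be the block of lowest level that contains both leaf $j$ and the time $t$, and let $k$ be its level.

If $k=0$, we declare a *hit*. If $k\ge1$, one of three cases occurs, and we declare a hit when the stated event holds.

1. The time $t$ belongs to a later child of $v$, with centre $c_i$. The event is $\|z-c_i\|<2R_{k-1}$.
2. It belongs to a move that starts at the exit of the current child or of a later child. The event is $\|z-c(t)\|<2\rho(t)$, where $c(t)$ and $\rho(t)$ are the centre and radius of this move.
3. It belongs to phase (iii) or (iv) of $v$. The event is $\|z-e\|<2\omega_k$, where $e$ is the exit of $v$.

After a hit, we advance $j$ to the first leaf after $v$, or to $N+1$ if there is none. Then $t<t_j$, and the exposed vectors determine both the event and the answer.

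After a *miss*, (2.3) shows that $g$ has the same value and gradient at $(t,z)$ as the sum of $-a_K-t$ and the terms $(P-S)\chi_{c,R}$ of $v$ and its ancestors. So the answer is again determined by the exposed vectors.

Put $p_k=8^7a_k^{-56/55}$. We claim the following for each tested event of level $k\ge1$, with its point $(t,z)$ held fixed.

(∗) *At the time of the test and at every later time, either the exposed vectors determine the event, or it has probability at most $p_k$ when the unexposed vectors are drawn from their original distribution.*

In cases 1 and 3 the event depends on only one unexposed vector, which is uniform in a ball of radius $R_k/2$ in $R^7$. By (2.1), its probability is at most $(4a_k^{-8/55})^7$.

In case 2, consider the offset of the exit at which the move starts, and the random vector of the move itself. No leaf starts strictly after the first of their two moves begins and before the second begins. So they are exposed together, and the event is then determined. Until then, condition on all the other vectors.

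For an ordinary move, $c(t)$ is a convex combination of the two endpoints, and one of the coefficients is at least $1/2$. So $c(t)$ has an independent summand that is uniform in a ball of radius at least $R_{k-1}/4$. The probability is at most $(8\omega_{k-1}/R_{k-1})^7\le p_k$.

For the last move, the exit alone gives this bound if $\rho^2\le2a_K$. If $\rho^2>2a_K$, the coefficient of $\zeta$ is at least $\rho^2/2$, and the probability is at most $(4/\rho)^7\le p_K$. This proves (∗).

Now condition on the history just before a test, that is, on the values of the counter, the exposed vectors and the earlier outcomes. This history determines all points asked so far. The only restriction it places on the unexposed vectors is that the earlier misses were misses.

An earlier miss that is still undetermined belongs to a block containing the current leaf. There is one such block of each level $k$. It has received at most $N_k$ tests, because the counter increases at every evaluation. By (∗), the restriction excludes a set of probability at most

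$$\sum_{k\ge1}N_kp_k\le8^7\sum_{k\ge1}a_k^{-1/55}\le\frac12.$$

So the conditional probability of a hit of level $k\ge1$ is at most $2p_k$. Such a hit advances the counter by at most $N_k$, and $2p_kN_k\le1$. A hit of level 0 advances it by one.

Thus each evaluation increases $j$ by at most 2 in expectation. At the end $Ej\le N/2$, and Markov's inequality gives $j\le N$ with probability at least $1/2$. An evaluation in $Z$ would have forced $j=N+1$. □

**Theorem 2.1:** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge1$, $n\ge m+7$ and $\sigma,L,\Delta>0$, with $\kappa=L\Delta/\sigma^2\ge1/c_0$. For every algorithm started at $x_0=0$, there is a map $F:R^n\to R^m$ satisfying Assumption 2.1 and $\|F(0)\|=\Delta$ such that, with probability at least $1/2$, the first $\lfloor c_0\kappa\rfloor$ evaluation points all satisfy $\|F(x)\|\ge\Delta/2$.*

*Proof:* Put $C_1=6400\,bL_0$ and $c_0=1/(8C_1)$. The numbers $N=MN_{K-1}$ start at 1, are unbounded, and increase by factors of at most 2. Choose $K$ and $M$ so that $\kappa/(2C_1)<N\le\kappa/C_1$.

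Let $\alpha=\Delta/(2T)$ and $\beta=\alpha/(40\sigma)$. Write $x^{(i)}$ for the coordinates of $x$, and $\bar x$ for the vector of the first eight. Define the components of $F$ by

$$F^{(1)}(x)=\alpha f(\bar x/\beta)-\Delta,\qquad F^{(i)}(x)=\sigma x^{(7+i)}\quad(2\le i\le m).$$

By Lemma 2.2, $\|F(0)\|=\Delta$ and $JJ^T\succeq\sigma^2I$. Since $T\le2bN$, the Lipschitz constant of $J$ is at most

$$\frac{\alpha L_0}{\beta^2}=\frac{3200L_0T\sigma^2}{\Delta}\le\frac{C_1N\sigma^2}{\Delta}\le L.$$

If $\bar x/\beta\notin Z$, then $F^{(1)}(x)\le-\Delta/2$. One evaluation of $F$ and $J$ amounts to one evaluation of $f$ and $\nabla f$, and $c_0\kappa\le N/4$. Lemma 2.3 therefore gives the conclusion for the random map $F$. By averaging, it holds for at least one fixed $F$. □

Together with Lemma 2.1, this determines the cost of reaching the residual $\sigma^2/L$. For $n\ge m+7$ and large $\kappa$ it is of exact order $\kappa$, and the method (1.2) with $\mu_k=L\|F_k\|$ attains it. The same construction applies to minimization.

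**Corollary 2.1:** *Let $L\Delta/\varepsilon^2\ge1/c_0$. For every algorithm that uses function values and gradients, there is a function $\phi:R^8\to R$ with $L$-Lipschitz gradient and $\phi(0)-\inf\phi\le\Delta$ such that, with probability at least $1/2$, the first $\lfloor c_0L\Delta/\varepsilon^2\rfloor$ evaluation points all satisfy $\|\nabla\phi\|\ge\varepsilon$.*

*Proof:* Replace the last move by

$$g=S+\big(a_K+2T+1-(T+1-t)_+^2\big)\chi_{e,\omega_{K-1}},\qquad t\ge T,$$

and define $Z$ with $c(t)=e$ and $\rho(t)=\omega_{K-1}$. The proofs of Lemma 2.2(b) and Lemma 2.3 still apply. The bound $\|\nabla f\|\ge1/40$ holds outside $Z$, and $f\le T+1\le2T$ everywhere. Take $\phi(x)=-\alpha f(x/\beta)$, with the parameters of Theorem 2.1 for $\sigma=\varepsilon$. □

Gradient descent finds a point with $\|\nabla\phi\|<\varepsilon$ in $O(L\Delta/\varepsilon^2)$ steps, so it has the optimal order on $R^8$.

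**Remark:** *Among the exponents $\delta\in[1,2]$ of [3], only $\delta=1$ can give linear dependence on the initial residual. For $F(x)=x^{(1)}$ and $\mu_k=\|F_k\|^\delta$, a step reduces the residual by less than $\|F_k\|^{1-\delta}$. Halving it therefore takes at least $(\|F_0\|/2)^\delta$ steps.*

## 3. A Faster Levenberg-Marquardt Method for Nonsingular Systems

In this section $m=n$ and Assumption 2.1 holds. We scale so that $\sigma=L=1$. Hadamard's theorem [10, 5.3.10] states that a $C^1$ map of $R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism onto $R^n$. Hence $G=F^{-1}$ exists and is 1-Lipschitz.

Let $s_1(x)\le\dots\le s_n(x)$ be the singular values of $J(x)$. Each is a 1-Lipschitz function of $x$. Put $s_{n+1}=\infty$. Below, $C$ denotes constants depending only on $n$, and $|\cdot|$ applied to a set denotes its volume.

The method rests on an alternative. If the singular values are small over a sizeable set of better residuals, that set has a large preimage, and random sampling finds it. Otherwise, one more singular value is large along most of a random segment of residuals, and the corresponding direction can be eliminated. Sampling before a local descent is an idea used in [12]. We split the singular value decomposition in the spirit of [3], and the elimination is a Lyapunov-Schmidt reduction.

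Call $(x,y,\rho)$ a *task of order $j$*, where $0\le j\le n$, if

$$\rho\ge1,\qquad \|F(x)-y\|\le\rho,\qquad s_{j+1}(x)\ge64\rho^3.$$

To solve the task is to find $x'$ with $\|F(x')-y\|\le1$. For such a task write

$$J(x)=U_1\Sigma_1V_1^T+U_2\Sigma_2V_2^T,$$

where $\Sigma_1$ contains the $j$ smallest singular values. Given $(u,w)\in R^j\times R^{n-j}$, define

$$q_0=x+V_1u,\qquad q_{i+1}=q_i-V_2\Sigma_2^{-1}\big(U_2^T(F(q_i)-y)-w\big), \tag{3.1}$$

and put $q(u,w)=q_2$. Empty blocks are omitted when $j=0$ or $j=n$. For $y'\in B(y,\rho)$ let

$$\Psi(y')=\big(V_1^T(G(y')-x),\ U_2^T(y'-y)\big).$$

Since $\|G(y')-x\|\le2\rho$, the map $\Psi$ takes its values in

$$Q=\{(u,w):\|u\|\le2\rho,\ \|w\|\le\rho\}.$$

**Lemma 3.1:** *For a task of order $j$ and $y'\in B(y,\rho)$,*

(a) *$\|F(q(\Psi(y')))-y'\|\le1$;*

(b) *$\Psi$ is injective, and $|\det\Psi'(y')|\ge2^{-n}s_j(G(y'))^{-j}$ if $j\ge1$.*

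*Proof:* Let $x'=G(y')$ and run (3.1) with $(u,w)=\Psi(y')$. Then $q_i-x'=V_2v_i$ for some vectors $v_i$, and $\|v_0\|\le2\rho$. As long as $\|v_i\|\le2\rho$, the segment from $x'$ to $q_i$ lies in $B(x,4\rho)$. So

$$F(q_i)-y'=U_2\Sigma_2v_i+\eta_i,\qquad \|\eta_i\|\le4\rho\|v_i\|.$$

By (3.1), $\Sigma_2v_{i+1}=-U_2^T\eta_i$. By induction,

$$\|\Sigma_2v_{i+1}\|\le4\rho\|v_i\|,\qquad \|v_{i+1}\|\le\frac{\|v_i\|}{16\rho^2}\qquad\text{for all }i.$$

In particular $\|v_2\|\le\|v_1\|\le1/(8\rho)$. Hence $\|F(q_2)-y'\|\le4\rho(\|v_1\|+\|v_2\|)\le1$, which is (a).

The sequence $q_i$ depends only on $(u,w)$ and converges to $x'$, so $\Psi$ is injective. In the basis $(V_1,V_2)$, the derivative of $\Psi\circ F$ at $x'$ is block triangular, with diagonal blocks $I$ and $U_2^TJ(x')V_2$. For $i>j$, the corresponding singular value of the second block is at least

$$s_i(x)-2\rho\ge\tfrac12(s_i(x)+2\rho)\ge\tfrac12s_i(x').$$

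Dividing the determinant by $|\det J(x')|=\prod_is_i(x')$ gives (b). □

In the following algorithm, "apply LM to $y$" means running (1.2) on $F-y$ from the current point, with $\mu_k=\|F_k-y\|$, until $\|F_k-y\|\le1$.

**Algorithm 3.1** *(Sampled Levenberg-Marquardt method for a task $(x,y,\rho)$ of order $j$):*

*Step 1:* If $j=0$, return $q(0)$. If $\rho\le2^{4n+2}$, apply LM to $y$ and return the result.

*Step 2:* Set $h=\rho^{1/(4n+2)}$ and $N=\lceil4\rho/h\rceil$. Draw $N$ independent uniform points $(u,w)$ of $Q$. Among $x$ and the points $q(u,w)$, let $\hat x$ minimize $\|F(\cdot)-y\|$. Put $y_0=F(\hat x)$ and $r=\|y_0-y\|$. If $r\le\rho/2$, go to Step 4.

*Step 3:* Draw $y'$ uniformly from $B(y,\rho/4)$, and put $y_i=y_0+(i/N)(y'-y_0)$. For $i=0,\dots,N-1$, update $\hat x$ as follows. If $s_j(\hat x)\ge64h^3$, replace $\hat x$ by the output of this algorithm for the task $(\hat x,y_{i+1},h)$ of order $j-1$. Otherwise apply LM to $y_{i+1}$.

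*Step 4:* Return the output of this algorithm for the task $(\hat x,y,\rho/2)$ of order $j$.

**Theorem 3.1:** *Let $m=n$ and let Assumption 2.1 hold. After scaling, apply Algorithm 3.1 to the task $(x_0,0,1+\kappa)$ of order $n$. It always returns a point whose unscaled residual is at most $\sigma^2/L$. Its expected number of evaluations is at most*

$$C_n(1+\kappa)^{1-\gamma_n},\qquad\gamma_n=(4n+2)^{-n},$$

*where $C_n$ depends only on $n$. From that point, $8+i$ steps of (1.2) with $\mu_k=L\|F_k\|$ give a residual of at most $2^{-2^i}\sigma^2/L$.*

*Proof:* We first check that the recursive calls are tasks of the stated orders. In Step 3 we have $h\ge2$ and $\|y_{i+1}-y_i\|\le5\rho/(4N)\le5h/16$. Before update $i$ we have $\|F(\hat x)-y_i\|\le1$, by induction. Hence $\|F(\hat x)-y_{i+1}\|\le h$, as required.

At the end of Step 3, $\|F(\hat x)-y\|\le1+\rho/4\le\rho/2$. So in Step 4 we always have $\|F(\hat x)-y\|\le\rho/2$ and $\|\hat x-x\|\le2\rho$. It follows that

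$$s_{j+1}(\hat x)\ge64\rho^3-2\rho\ge64(\rho/2)^3.$$

Step 1 is correct by Lemmas 3.1(a) and 2.1. Every call lowers $j$ or halves $\rho$. Thus the algorithm terminates and solves its task.

Let $T_j(\rho)$ be the supremum of the expected cost over all tasks of order $j$ with parameter $\rho$. We prove by induction on $j$ that

$$T_j(\rho)\le C\rho^{1-\theta_j},\qquad\theta_j=(4n+2)^{-j}. \tag{3.2}$$

For $j=0$ the cost is constant. It is also bounded when $\rho\le2^{4n+2}$. So let $j\ge1$ and $\rho>2^{4n+2}$. Define

$$Y=\{\tilde y:s_j(G(\tilde y))\le65h^3\},\qquad \nu(s)=|Y\cap B(y,s)|,$$

with $\nu(s)=0$ for $s<0$.

Let $0\le s\le\rho$. By Lemma 3.1(b) and a change of variables, one sample in Step 2 lies in $\Psi(Y\cap B(y,s))$ with probability at least $\nu(s)/W$, where

$$W=2^n(65h^3)^n|Q|\le Ch^{3n}\rho^n.$$

If some sample does so, then $r\le s+1$ by Lemma 3.1(a). The function $\nu$ is continuous and nondecreasing, and $r\le\rho$. Therefore $\Pr(\nu(r-1)>a)\le e^{-Na/W}$ for every $a>0$. Integrating and using $N\ge h^{4n+1}$, we obtain

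$$E\,\nu(r-1)\le W/N\le C\rho^nh^{-n-1}. \tag{3.3}$$

Suppose that Step 3 is executed, so that $r>\rho/2$. Before update $i$ we have $\|\hat x-G(y_i)\|\le1$. So LM is used at this update only if $y_i\in Y$.

Let $i\ge N/h$. Given the outcome of Step 2, the point $y_i$ is uniform in a ball of radius $i\rho/(4N)\ge\rho/(4h)\ge1$. Moreover,

$$\|y_i-y\|\le\Big(1-\frac iN\Big)r+\frac{i\rho}{4N}\le r-\frac{i\rho}{4N}\le r-1.$$

The conditional probability that $y_i\in Y$ is therefore at most $C(h/\rho)^n\nu(r-1)$. By (3.3), the probability that Step 3 is executed and uses LM at update $i$ is at most $C/h$.

There are at most $2N/h$ indices $i<N/h$. Hence the expected number of uses of LM in Step 3 is at most $CN/h$. By Lemma 2.1, each costs at most $Ch$ evaluations. Step 2 and the tests in Step 3 cost at most $CN$. By the induction hypothesis and $N\le5\rho/h$,

$$T_j(\rho)\le CN+NT_{j-1}(h)+T_j(\rho/2)\le C\rho h^{-\theta_{j-1}}+T_j(\rho/2).$$

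Here $\rho h^{-\theta_{j-1}}=\rho^{1-\theta_j}$ and $\theta_j<1$. Summing the geometric series proves (3.2).

The case $j=n$ is the stated bound. The last assertion of the theorem follows from Lemma 2.1 with $\kappa\le1$. □

Theorems 2.1 and 3.1 concern the order of growth as $\kappa\to\infty$. The constants $c_0$ and $\gamma_n$ obtained here are very small, and we make no claim about the practical performance of Algorithm 3.1. We have not determined the best exponent for square systems, and the two theorems do not cover the range $1\le n-m\le6$.
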